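# An arc condition for Karush-Kuhn-Tucker multipliers in nonsmooth semi-infinite multiobjective optimization under metric subregularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study local weak efficient solutions of multiobjective problems in $\mathbb R^n$ with arbitrarily many locally Lipschitz inequality and equality constraints. We seek the exact Karush-Kuhn-Tucker (KKT) rule, with finitely many nonzero multipliers and one real multiplier for each equality. For infinitely many equalities, metric subregularity alone does not give this rule. We identify the missing condition: the residual of a certain cofinite subfamily must be of lower order somewhere along each admissible Lipschitz arc. When the inequalities have the Pshenichnyi-Levin-Valadier (PLV) property, this arc property and metric subregularity imply the KKT rule, without regularity or closedness assumptions. Conversely, if the arc property fails, the rule fails for a metrically subregular problem obtained by changing finitely many equalities and using one linear inequality. For arbitrary mixed systems we prove a corresponding equivalence, in which the multiplier cone of the system is replaced by its closed convex hull. We also correct and strengthen the optimality conditions of Huy, Tinh, Tung and Oanh under their Mangasarian-Fromovitz and Abadie qualifications. All results hold for both the Clarke and the Michel-Penot subdifferential.

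**Key words:** Optimality condition, semi-infinite optimization, equality constraints, weak efficiency, metric subregularity

## INTRODUCTION

A semi-infinite multiobjective problem has finitely many variables and objectives, but an arbitrary set of constraints. A basic question is whether optimality can be expressed through the subgradients of finitely many of these constraints.

For finite Lipschitz systems, metric subregularity gives multipliers by exact penalization, see Clarke [1]. Ioffe [2] and Ye [3] proved multiplier rules with the smaller Michel-Penot subdifferential. For infinitely many inequalities, Li, Nahak and Singer [4] studied the Abadie qualification and the PLV property in the convex case. Nonconvex nonsmooth problems were treated by Zheng and Yang [5] and by Kanzi and Nobakhtian [6], and mixed constraints by Kanzi [7]. Infinitely many equalities can be viewed as one equation in a Banach space. In that setting Mordukhovich and Nghia [8] assume strict differentiability with a surjective derivative. Mao and Ye [9] recently obtained directional rules under directional metric subregularity, for weak\* strictly Lipschitzian and directionally differentiable maps. Necessary and sufficient qualifications for a fixed finite smooth system go back to Gould and Tolle [10], with multiobjective versions in [11, 12].

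The closest work is that of Huy, Tinh, Tung and Oanh [13], which allows infinitely many nonsmooth equalities. Its first theorem derives the Abadie qualification (ACQ) from PLV and a Mangasarian-Fromovitz qualification (MFCQ), which includes subregularity, regularity and concavity assumptions. Its second theorem derives the KKT rule from ACQ, a closedness assumption and regularity of the objectives. Khanh and Tung [14] used a related qualification with Hölder subregularity for proper and firm solutions. As Examples 3.3 and 3.5 show, both theorems of [13] need correction: infinitely many equalities may restrict the feasible set in a way that their subdifferentials do not detect, and the set of multiplier combinations need not be convex.

Here we determine exactly what an infinite family of equalities must satisfy for metric subregularity to give the KKT rule after every finite change of the family, when the inequalities have the PLV property (Theorem 3.2). The condition is strictly weaker than uniform differentiability or compactness of difference quotients. It comes from an equivalence for arbitrary mixed systems, stated with a closed convex multiplier cone (Theorem 3.1). Under the same condition, Theorem 3.3 obtains the KKT rule from PLV and a weakened MFCQ, without regularity or closedness. Theorem 3.4 gives the rule up to closure under ACQ alone. Our necessity statements concern all finite changes of a system. A particular problem may have multipliers without the arc property.

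Section *Preliminaries* contains the notation and two lemmas. Section *Main results* contains the theorems and examples.

## PRELIMINARIES

The space $\mathbb R^n$ has the Euclidean norm and closed unit ball $\mathbb B$. We write cl and co for the closure and the convex hull, and $a^+=\max\{a,0\}$. The support function of a set $D$ is $\sigma_D(d)=\sup_{\xi\in D}\langle \xi,d\rangle$. The polar of a cone $K$ is $K^-=\{d:\sigma_K(d)\le0\}$.

A point $x_0$ is fixed throughout. The contingent cone of a closed set $C\ni x_0$ is
$$T(C,x_0)=\{d:\ \exists t_l\to0^+,\ \exists d_l\to d,\ x_0+t_ld_l\in C\}.$$
Taking nearest points and a convergent subsequence gives, for $t_l\to0^+$ and finite $b$,
$$\frac{x_l-x_0}{t_l}\to d,\quad \limsup_l\frac{\operatorname{dist}(x_l,C)}{t_l}\le b\quad\Longrightarrow\quad \exists w\in T(C,x_0):\ \|w-d\|\le b.\tag{1}$$

**Definition 2.1** ([1, 15]) Let $\varphi$ be Lipschitz near $x_0$. Its Clarke and Michel-Penot derivatives at $x_0$ in direction $d$ are, respectively,
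$$\limsup_{x\to x_0,\,t\to0^+}\frac{\varphi(x+td)-\varphi(x)}t,\qquad \sup_{y\in\mathbb R^n}\limsup_{t\to0^+}\frac{\varphi(x_0+ty+td)-\varphi(x_0+ty)}t .$$
Choose either one for the whole paper and denote it by $\varphi^\circ(d)$. The corresponding subdifferential at $x_0$ is
$$\partial\varphi=\{\xi:\langle\xi,d\rangle\le\varphi^\circ(d)\ \text{for all } d\}.$$

**Proposition 2.1** ([1, 15]) *Let $\varphi,\psi$ be Lipschitz near $x_0$ with constant $\ell$.*

(i) *$\partial\varphi$ is a nonempty compact convex subset of $\ell\mathbb B$ with support function $\varphi^\circ$. For convex $\varphi$ it is the subdifferential of convex analysis.*

(ii) *$\partial(c\varphi)=c\,\partial\varphi$ for all $c\in\mathbb R$, and $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$.*

(iii) *$\varphi(x_0+d)\le\varphi(x_0)+\varphi^\circ(d)+o(\|d\|)$.*

(iv) *$\partial\varphi$ lies in the convex hull of the limits of gradients $\nabla\varphi(x_l)$, where $x_l\to x_0$ outside any prescribed null set.*

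**Definition 2.2** Let $(h_j)_{j\in J}$ be locally Lipschitz functions vanishing at $x_0$. Choose a finite set $F\subset J$ for which
$$W=\operatorname{span}\bigcup_{j\in J\setminus F}\partial h_j$$
has the least possible dimension. We call $(h_j)_{j\in J\setminus F}$ a *tail* of the family. For finite $J$ we take $F=J$, so that $W=\{0\}$.

The first lemma is an elementary case of the independent transversal principle of Rado [16].

**Lemma 2.1** *For every finite $F'$ with $F\subset F'\subset J$, the space $W$ has a basis whose vectors belong to subdifferentials $\partial h_j$ with pairwise distinct indices $j\notin F'$.*

***Proof.*** By minimality, the subdifferentials of the tail still span $W$ after finitely many indices are discarded. Thus, as long as the vectors already chosen do not span $W$, some unused index outside $F'$ supplies a vector outside their span. □

For $h:\mathbb R^n\to\mathbb R^q$ Lipschitz near $x_0$ and $\lambda>0$, put
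$$Q_\lambda(h)=\bigcup_{\|\mu\|_1\le\lambda}\partial\langle\mu,h\rangle .$$
By Proposition 2.1(i),(ii), the map $\mu\mapsto\partial\langle\mu,h\rangle$ is Lipschitz in the Hausdorff distance, so $Q_\lambda(h)$ is compact. It need not be convex. The next lemma replaces the usual separating direction by an arc. The use of mollified Jacobians for such purposes goes back to Warga [17].

**Lemma 2.2** *Let $D\ne\emptyset$ be compact and convex, let $K$ be a closed convex cone, and suppose that*
$$\operatorname{dist}(0,D+K+Q_\lambda(h))\ge3\delta>0 .$$
*Then there is $\eta>0$ such that every $x$ with $a:=\|x-x_0\|\le\eta$ is the initial point of a 1-Lipschitz arc $z:[0,\eta]\to\mathbb R^n$ satisfying*
$$z'(t)\in K^-,\qquad \sigma_D(z'(t))\le-\delta\quad\text{for almost all }t,\tag{2}$$
$$\sigma_D(z(t)-x)+\lambda\|h(z(t))-h(x)\|_\infty\le-\delta(t-a)\quad\text{for all }t.\tag{3}$$

***Proof.*** The statement is local, so we may assume that each component of $h$ is Lipschitz on $\mathbb R^n$ with constant $\ell>0$. Let $\theta$ be a smooth probability density supported in $\mathbb B$, and put
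$$\Theta_sh(y)=\int h(y-sv)\theta(v)\,dv .$$
This function is smooth in $(y,s)$ for $s>0$. Moreover, $\Theta_0h=h$ and $\|\Theta_sh(y)-\Theta_{s'}h(y)\|_\infty\le\ell|s-s'|$. Set $\varepsilon=\delta/(2\lambda\ell)$ and $A(y,\tau)=\nabla(\Theta_{\varepsilon\tau}h)(y)$.

**Step 1.** We show that, for some $\eta>0$,
$$\operatorname{dist}(A(y,\tau)^{T}\mu,Q_\lambda(h))\le\delta\quad\text{if }\ 0<\tau\le2\eta,\ \ \|y-x_0\|\le\tau,\ \ \|\mu\|_1\le\lambda.\tag{4}$$
Otherwise the inequality fails along sequences $\tau_l\to0^+$, $y_l=x_0+\tau_lv_l$ and $\mu_l$, with $v_l\to v$ and $\mu_l\to\mu$. By the Arzelà-Ascoli theorem, we may assume that the maps
$$p_l(y)=\frac{h(x_0+\tau_ly)-h(x_0)}{\tau_l}$$
converge locally uniformly to a map $p$. Then
$$A(y_l,\tau_l)=\nabla(\Theta_\varepsilon p_l)(v_l)\to\nabla(\Theta_\varepsilon p)(v).$$
Definition 2.1 gives $\langle\mu,p(y+d)-p(y)\rangle\le\langle\mu,h\rangle^\circ(d)$ for all $y,d$. The same inequality holds for $\Theta_\varepsilon p$. Hence $\nabla(\Theta_\varepsilon p)(v)^T\mu\in\partial\langle\mu,h\rangle\subset Q_\lambda(h)$, a contradiction.

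**Step 2.** For $y\in\mathbb R^n$ and $\tau>0$, consider the closed convex set
$$C(y,\tau)=D+K+\{A(y,\tau)^T\mu:\|\mu\|_1\le\lambda\}.$$
It depends continuously on $(y,\tau)$ in the Hausdorff distance, so its element of least norm $\pi(y,\tau)$ is continuous. Put $u=-\pi/\max\{\|\pi\|,\delta\}$.

Suppose that $\|y-x_0\|\le\tau\le2\eta$. Then $\|\pi\|\ge2\delta$ by (4), and the projection inequality gives $\langle\xi,u\rangle\le-2\delta$ for all $\xi\in C(y,\tau)$. Therefore
$$u\in K^-,\qquad \sigma_D(u)+\lambda\|A(y,\tau)u\|_\infty\le-2\delta.\tag{5}$$

The field $u$ is continuous for $\tau>0$ and has norm at most 1. By Carathéodory's existence theorem, the problem $z'(t)=u(z(t),t+a)$, $z(0)=x$, has a solution on $[0,\eta]$. Since $\|z(t)-x_0\|\le t+a\le2\eta$, (5) applies along this solution and gives (2).

**Step 3.** The Lipschitz function $\psi(t)=\Theta_{\varepsilon(t+a)}h(z(t))$ satisfies
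$$\|\psi'(t)\|_\infty\le\|A(z(t),t+a)z'(t)\|_\infty+\ell\varepsilon\ \ \text{a.e.},\qquad \|\psi(t)-h(z(t))\|_\infty\le\ell\varepsilon(t+a).$$
Consequently,
$$\|h(z(t))-h(x)\|_\infty\le\int_0^t\|A(z(s),s+a)z'(s)\|_\infty\,ds+2\ell\varepsilon(t+a).$$
Integrating (5) and using the sublinearity of $\sigma_D$, we bound the left side of (3) by $-2\delta t+\delta(t+a)$. □

## MAIN RESULTS

Consider the problem
$$\text{(P)}\qquad \min{}_{\mathbb R^m_+}\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in J).$$
All functions are locally Lipschitz on $\mathbb R^n$, and $I,J$ are arbitrary. No common Lipschitz constant is assumed. The feasible set is $\Omega$, and $I(x_0)=\{i:g_i(x_0)=0\}$. Every constraint system below is assumed to be satisfied at $x_0$.

For a system $S$ of this form, its *residual* is
$$r_S(x)=\sup\big(\{0\}\cup\{g_i(x):i\in I\}\cup\{|h_j(x)|:j\in J\}\big)\in[0,\infty].$$
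Its *multiplier cone* $\Gamma_S$ consists of the sums
$$\sum_{i\in I(x_0)}\beta_i\xi_i+\sum_{j\in J}\gamma_j\zeta_j,\qquad \beta_i\ge0,\quad\gamma_j\in\mathbb R,\quad\xi_i\in\partial g_i,\quad\zeta_j\in\partial h_j,$$
with finitely many nonzero coefficients. Each index occurs only once. The inequalities contribute a convex cone, but the equalities need not. Put $K_S=\operatorname{cl}\operatorname{co}\Gamma_S$.

For the full system of (P) we write $\Gamma$, and we set
$$D_f=\operatorname{co}\bigcup_{k=1}^m\partial f_k,\qquad G=\sup_{i\in I}g_i,\qquad H=\sup_{j\in J}|h_j|,\qquad E=H^{-1}(0).$$
Suprema of empty families are taken to be zero.

**Definition 3.1** We write $x_0\in LW(P)$, and call $x_0$ a local weak efficient solution, if no $x\in\Omega$ near $x_0$ satisfies $f_k(x)<f_k(x_0)$ for all $k$. The *KKT rule* holds if $0\in D_f+\Gamma$, that is,
$$0\in\sum_{k=1}^m\alpha_k\partial f_k+\sum_{i\in I(x_0)}\beta_i\partial g_i+\sum_{j\in J}\gamma_j\partial h_j$$
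with $\alpha_k\ge0$, $\sum_k\alpha_k=1$, $\beta_i\ge0$, $\gamma_j\in\mathbb R$ and finitely many nonzero terms.

By Proposition 2.1(ii), this is the rule stated in [13, Theorem 3.2]. By Carathéodory's theorem for cones, at most $n$ of the $\beta_i,\gamma_j$ need be nonzero. Proposition 2.1(iii) also gives
$$x_0\in LW(P)\quad\Longrightarrow\quad\sigma_{D_f}(d)=\max_kf_k^\circ(d)\ge0\quad\text{for all }d\in T(\Omega,x_0).\tag{6}$$

**Definition 3.2** (i) A system $S$ with solution set $\Omega_S$ is *metrically subregular* if, for some $\kappa>0$, $\operatorname{dist}(x,\Omega_S)\le\kappa r_S(x)$ near $x_0$.

(ii) The *PLV property* holds if $I=\emptyset$, or if $G$ is Lipschitz near $x_0$ and $\partial G\subset\operatorname{co}\bigcup_{i\in I(x_0)}\partial g_i$.

Under PLV, $G(x_0)=0$ and $\mathbb R_+\partial G$ lies in the multiplier cone of the inequalities.

**Definition 3.3** A Lipschitz arc $z:[0,\tau]\to\mathbb R^n$ with $\tau>0$ and $z(0)=x_0$ is *admissible* for $S$ if, for some $e\in\mathbb R^n$,
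$$z'(t)\in K_S^-\quad\text{and}\quad\langle e,z'(t)\rangle\ge1\quad\text{for almost all }t.$$
The system $S$ has the *arc property* if, for every admissible arc, there are $t_l\to0^+$ and $x_l\in\mathbb R^n$ such that
$$\frac{\|x_l-z(t_l)\|+r_S(x_l)}{t_l}\to0 .$$

For a ray $z(t)=x_0+td$, this says that $0$ belongs to the set-valued Hadamard derivative $Dr_S(x_0,d)$ used in [13]. The empty system has the arc property.

A *finite extension* of $S$ is obtained by adding constraints $g(x)\le0$ and $h(x)=0$, where $g:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^q$ are Lipschitz near $x_0$ and vanish at $x_0$. The choices $g=0$ and $h=0$ are allowed.

**Lemma 3.1** *Let $S$ have the arc property, and let its finite extension by $g,h$ be metrically subregular, with solution set $\Omega'$. Let $D\neq\emptyset$ be compact and convex, with $\sigma_D\ge0$ on $T(\Omega',x_0)$. Then there are $\beta\ge0$ and $\mu\in\mathbb R^q$ such that*
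$$0\in D+\beta\,\partial g+\partial\langle\mu,h\rangle+K_S .$$

***Proof.*** Let $\rho=\max\{r_S,g,\|h\|_\infty\}$, and let $\kappa$ be a subregularity constant. Choose $M>0$ with $D\subset M\mathbb B$, and put
$$\lambda=M\kappa,\qquad D'=D+\lambda\operatorname{co}(\{0\}\cup\partial g).$$
Then $\sigma_{D'}=\sigma_D+\lambda(g^\circ)^+$.

If the conclusion fails, the closed set $D'+K_S+Q_\lambda(h)$ does not contain $0$. Lemma 2.2 with $x=x_0$ gives $\delta>0$ and an arc with
$$\sigma_{D'}(z(t)-x_0)+\lambda\|h(z(t))\|_\infty\le-\delta t .$$
By (2), this arc is admissible, with $e=-\xi/\delta$ for any $\xi\in D'$.

Take $t_l,x_l$ from the arc property. Along a subsequence, $(x_l-x_0)/t_l\to d$ and $\|h(x_l)\|_\infty/t_l\to b$. Since $h$ and $\sigma_{D'}$ are Lipschitz,
$$\sigma_D(d)+\lambda\big(g^\circ(d)^++b\big)\le-\delta .$$
Also $r_S(x_l)/t_l\to0$, so $\limsup_l\rho(x_l)/t_l\le g^\circ(d)^++b$. By subregularity and (1), there is $w\in T(\Omega',x_0)$ with $\|w-d\|\le\kappa(g^\circ(d)^++b)$. Hence
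$$\sigma_D(w)\le\sigma_D(d)+M\|w-d\|\le-\delta,$$
a contradiction. □

**Theorem 3.1** *For an arbitrary mixed system $S$, the following are equivalent.*

(i) *$S$ has the arc property.*

(ii) *Whenever a finite extension of $S$ by $g,h$ is metrically subregular and $x_0$ is a local weak efficient solution of a locally Lipschitz $f$ on its solution set, there are $\beta\ge0$ and $\mu\in\mathbb R^q$ with*
$$0\in D_f+\beta\,\partial g+\partial\langle\mu,h\rangle+K_S.\tag{7}$$

*If $S$ consists of equalities, the equivalence remains true with $\sum_p\mu_p\partial h_p$ in place of $\partial\langle\mu,h\rangle$, where the $h_p$ are the components of $h$. If (i) fails, a counterexample needs only one linear objective, one linear inequality and $n-1$ Lipschitz equalities.*

***Proof.*** Lemma 3.1 and (6) show that (i) implies (ii). The version with separate subdifferentials follows from the sum rule.

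Suppose now that (i) fails, and assume $x_0=0$.

**Step 1.** After shortening its interval, we have an admissible arc and $c>0$ such that
$$\|x-z(t)\|+r_S(x)\ge ct\quad\text{for all }x\in\mathbb R^n,\ t\in[0,\tau].\tag{8}$$
Choose orthonormal coordinates with $e_1=e/\|e\|$. If $S$ consists of equalities, then $K_S^-$ is a subspace. In that case we first replace $e$ by its projection onto $K_S^-$, and we choose the coordinates so that $K_S^-=\operatorname{span}\{e_1,\dots,e_s\}$.

The first coordinate of $z$ is increasing and bi-Lipschitz. Reparametrizing, and changing $c$ and $\tau$, we may assume that $z_1(t)=t$. Extend $z$ to $\mathbb R$ with velocity $z(\tau)/\tau$ outside $[0,\tau]$. For some $\ell$, almost all velocities then lie in the compact convex set
$$Z=\{w\in K_S^-:\ w_1=1,\ \|w\|\le\ell\}.$$
Define
$$f(x)=g(x)=-x_1,\qquad h_p(x)=x_p-z_p(x_1),\quad p=2,\dots,n.$$

**Step 2.** Let $\rho$ be the residual of the extended system. Then $\|x-z(x_1)\|\le\sqrt n\,\rho(x)$. If $x_1\le0$, we have $|x_1|\le\rho(x)$. If $0\le x_1\le\tau$, then (8) gives $cx_1\le(\sqrt n+1)\rho(x)$. Therefore, near $0$,
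$$\|x\|\le\sqrt n\,\rho(x)+\ell|x_1|\le\kappa\rho(x)$$
for some constant $\kappa$. The extended system is metrically subregular. The origin is an isolated feasible point, and hence a local minimizer of $f$.

**Step 3.** Regard $\mu$ as the vector $(0,\mu_2,\dots,\mu_n)$. Almost everywhere, the gradient of $\langle\mu,h\rangle$ is $\mu-\langle\mu,z'(x_1)\rangle e_1$. By Proposition 2.1(iv), each $\zeta\in\partial\langle\mu,h\rangle$ has the form
$$\zeta=\mu-\langle\mu,w\rangle e_1\quad\text{with }w\in K_S^-,\ w_1=1.\tag{9}$$
In particular, $\langle\zeta,w\rangle=0$. If $0=-(1+\beta)e_1+\zeta+v$ with $v\in K_S$, then taking the inner product with $w$ gives
$$0=-(1+\beta)+\langle v,w\rangle<0 .$$
Thus (7) fails.

Finally, let $S$ consist of equalities and let $\zeta\in\sum_p\mu_p\partial h_p$. Then $\zeta=\sum_p\mu_p(e_p-w_pe_1)$ for some numbers $w_p$. For $p>s$ we have $z_p\equiv0$, so $w_p=0$. Hence (9) holds with $w=(1,w_2,\dots,w_n)$, and the same contradiction follows. □

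When $\Gamma_S$ is closed and convex, (7) implies the exact KKT rule for the extended system. For equality families, Lemma 2.1 allows us to dispense with both assumptions.

**Theorem 3.2** *Let $\mathcal H$ be any family of locally Lipschitz functions vanishing at $x_0$, and fix a tail of $\mathcal H$. The following are equivalent.*

(i) *The tail, as a system of equalities, has the arc property.*

(ii) *The KKT rule holds at $x_0$ for every problem (P) such that*

- *its equalities are obtained from $\mathcal H$ by adding and deleting finitely many functions (possibly none),*
- *its inequalities have the PLV property,*
- *its constraint system is metrically subregular, and $x_0\in LW(P)$.*

*In particular, (i) does not depend on the choice of the tail.*

***Proof.*** Assume (i), and let (P) be as in (ii). Let $S$ consist of the members of the tail that were not deleted. By Lemma 2.1,
$$\Gamma_S=K_S=W.\tag{10}$$
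Thus $S$ has the same admissible arcs as the tail. Its residual is no larger, so it has the arc property.

Collect the finitely many other equalities of (P) into $h$, and take $g=G$. This extension of $S$ has the same residual and solution set as (P). Theorem 3.1 gives
$$0\in D_f+\beta\,\partial G+\sum_p\mu_p\partial h_p+W .$$
The equalities in $h$ and those in $S$ have disjoint index sets. By PLV and (10), the right side is therefore contained in $D_f+\Gamma$.

If (i) fails, delete the functions outside the tail and apply the construction of Theorem 3.1. Its single linear inequality has the PLV property. The resulting problem satisfies the requirements in (ii) and violates the KKT rule. □

**Remark 3.1** An admissible arc lies in $x_0+K_S^-$. Hence the arc property holds whenever
$$r_S(x_0+d)=o(\|d\|)\quad\text{as }d\to0\text{ in }K_S^- .\tag{11}$$
Each of the following conditions implies (11).

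(a) The residual $r_S$ is Lipschitz near $x_0$ with $\partial r_S\subset K_S$, or $S$ is a system of inequalities with the PLV property. Apply Proposition 2.1(iii) to $r_S$ or to $G$.

(b) $S$ consists of equalities, and $|h_j(x_0+d)|\le\max_{\zeta\in\partial h_j}|\langle\zeta,d\rangle|+o(\|d\|)$ uniformly in $j$. The maximum vanishes on $K_S^-$. This covers uniformly differentiable families.

(c) $S$ consists of equalities, the map $(h_j)_j$ is Lipschitz near $x_0$ with values in $\ell^\infty(J)$, and every sequence $(h_j(x_0+t_ld)/t_l)_j$ with $t_l\to0^+$ has a norm convergent subsequence. For $d\in K_S^-$, each coordinate tends to zero, so $r_S(x_0+td)/t\to0$. Lipschitz continuity makes the convergence uniform over unit vectors $d\in K_S^-$. This covers strictly Lipschitzian maps in the sense of [18].

Conditions (b) and (c) pass from a family to its tail.

In the next example Theorem 3.2 applies although (11) fails.

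**Example 3.1** In $\mathbb R^2$ let $x_0=0$, $g_i(x)=x_1-i$ for $i\in[0,1]$, and
$$h_0(x)=x_2-|x_1|,\qquad h_j(x)=\big(\min\{\|x\|-2^{-j-1},\,2^{-j}-\|x\|\}\big)^+\quad(j=1,2,\dots).$$
PLV holds, and $(h_j)_{j\ge1}$ is a tail with $W=\{0\}$. Near $0$, its residual $r$ is the distance to the union of $\{0\}$ and the circles $\|x\|=2^{-j}$. Every admissible arc crosses these circles at times tending to zero, so the arc property holds. However, $r(x)=\|x\|/3$ when $\|x\|=3\cdot2^{-j-2}$, so (11) fails.

Let $\rho$ be the full residual, and put $p=(\min\{x_1,0\},-\min\{x_1,0\})$. Near $0$ we have $\|x-p\|\le3\rho(x)$ and $\operatorname{dist}(p,\Omega)\le r(p)\le4\rho(x)$. Hence the system is metrically subregular. Its multiplier cone is $\Gamma=\{v:v_1\ge-|v_2|\}$.

For $f=(2x_1+x_2,\ 2x_1-|x_2|)$ we get $D_f=\{2\}\times[-1,1]$, so $0\notin D_f+\Gamma$. Theorem 3.2 shows that $0\notin LW(P)$. A rule with $\operatorname{co}\Gamma=\mathbb R^2$ in place of $\Gamma$ gives no information. The results of [13] do not apply, since $h_0$ and $f_2$ are not regular.

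The following example shows that rays cannot replace arcs in Definition 3.3.

**Example 3.2** Let $C$ be the complement in $\mathbb R^2$ of
$$\{x:\ x_1>0,\ |x_2-x_1\sin\ln x_1|<x_1/2\},$$
and let $h_j(x)=(\operatorname{dist}(x,C)-1/j)^+$ for $j\ge1$. At $x_0=0$ the family is its own tail, with $W=\{0\}$ and residual $r=\operatorname{dist}(\cdot,C)$. Every ray from $0$ contains nonzero points of $C$ arbitrarily close to $0$, so the condition of Definition 3.3 holds on rays. Along the admissible arc $z(t)=(t,t\sin\ln t)$, however, the Lipschitz function $r$ is bounded below by a positive multiple of $t$. The arc property fails, and so does statement (ii) of Theorem 3.2.

We next assume subregularity only for the equalities, as in the MFCQ of [13].

**Theorem 3.3** *Let $x_0\in LW(P)$ and $I\ne\emptyset$. Suppose that PLV holds, that the equality system is metrically subregular, and that some $\bar d\in T(E,x_0)$ satisfies $g_i^\circ(\bar d)<0$ for all $i\in I(x_0)$. Then the KKT rule holds under either of the following conditions.*

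(a) *A tail of $(h_j)_{j\in J}$ has the arc property, and $T(E,x_0)+\bar d\subset T(E,x_0)$.*

(b) *The residual $r$ of a tail is Lipschitz near $x_0$, and $\partial r\subset W$. This is automatic for finite $J$.*

***Proof.*** By PLV, every element of the compact set $\partial G$ has a negative inner product with $\bar d$. Normalize $\|\bar d\|=1$ and write $G^\circ(\bar d)=-c<0$. Choose $M>0$ with $D_f\cup\partial G\subset M\mathbb B$.

By Proposition 2.1(iii), each $d\in T(E,x_0)$ with $G^\circ(d)<0$ belongs to $T(\Omega,x_0)$. Thus (6) gives
$$d\in T(E,x_0),\quad G^\circ(d)<0\quad\Longrightarrow\quad\sigma_{D_f}(d)\ge0.\tag{12}$$

**Case (a).** Let $w\in T(E,x_0)$ and $s>G^\circ(w)^+/c$. Since $T(E,x_0)$ is a cone, (12) applies to $w+s\bar d$ and yields $\sigma_{D_f}(w)+Ms\ge0$. Letting $s$ decrease, we obtain $\sigma_D\ge0$ on $T(E,x_0)$, where
$$D=D_f+(M/c)\operatorname{co}(\{0\}\cup\partial G).$$
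Apply Lemma 3.1 to the tail, with $g=0$ and $h=(h_j)_{j\in F}$. The sum rule, PLV and Lemma 2.1 then give the KKT rule.

**Case (b).** Put $h=(r,(h_j)_{j\in F})$, so that $\|h\|_\infty=H$. Let $\kappa$ be a subregularity constant of the equality system. Choose $b>0$ with $(1+M\kappa)b<\min\{1,c\}$, and set
$$\lambda=(M+2)/b,\qquad D=D_f+\lambda\operatorname{co}(\{0\}\cup\partial G).$$
By (b), PLV and Lemma 2.1, $D+Q_\lambda(h)\subset D_f+\Gamma$. If the KKT rule fails, Lemma 2.2 therefore applies with $K=\{0\}$ and some $\delta\in(0,1]$.

Choose $x_l\in E$ with $a_l=\|x_l-x_0\|\to0^+$ and $(x_l-x_0)/a_l\to\bar d$. For large $l$, let $z_l$ be the arc of Lemma 2.2 starting at $x_l$. By (2), $\sigma_{D_f}(z_l(t)-x_l)\le-\delta t$. Hence there is $t_l\le(M+1)a_l/\delta$ such that $w_l=z_l(t_l)-x_l$ satisfies
$$\sigma_{D_f}(w_l)=-(M+1)a_l .$$
Now (3) gives $G^\circ(w_l)^++H(x_l+w_l)\le ba_l$.

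Pass to a subsequence with $w_l/a_l\to w$. By subregularity and (1), there is $d\in T(E,x_0)$ with $\|d-\bar d-w\|\le\kappa b$. Then
$$G^\circ(d)\le-c+b+M\kappa b<0,\qquad \sigma_{D_f}(d)\le M-(M+1)+M\kappa b<0 .$$
This contradicts (12). □

**Remark 3.2** The MFCQ of [13] requires directional metric subregularity of $H$, which we read as subregularity in every direction. By compactness of the unit sphere, the equality system is then metrically subregular, and
$$T(E,x_0)=\{d:0\in DH(x_0,d)\}.$$
The concavity of $DH(x_0,\cdot)$ assumed there means that its graph is convex. It makes $T(E,x_0)$ a convex cone containing $\bar d$, so the inclusion in (a) holds.

Thus, once the arc property is supplied, Theorem 3.3 removes the regularity of the $f_k$ and $h_j$ and the closedness assumption, and it weakens concavity. Under (b), concavity is removed altogether.

The next two examples show that neither requirement in (a) can be omitted. The first also shows that [13, Theorem 3.1] fails as stated.

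**Example 3.3** In $\mathbb R^2$ let $x_0=0$, $f(x)=x_1$, $g(x)=x_2$ and $h_j(x)=(\sqrt{|x_1|}-1/j)^+$ for $j\ge1$. Each $h_j$ is locally Lipschitz and vanishes near $0$, so it is regular there. Since $H(x)=\sqrt{|x_1|}$, the equality system is metrically subregular.

The set $DH(0,d)$ equals $[0,\infty)$ if $d_1=0$ and is empty otherwise, so its graph is convex. Hence PLV and the MFCQ of [13] hold with $\bar d=(0,-1)$. The origin minimizes $f$ on $\Omega=\{0\}\times(-\infty,0]$. But $\Gamma=\{0\}\times\mathbb R_+$, so the KKT rule fails. The linearized cone is $\{d:d_2\le0\}$, so ACQ fails as well.

**Example 3.4** Let $x_0=0$, $E=(\mathbb R\times\{0\})\cup(\{0\}\times(-\infty,0])$, and
$$h_j(x)=x_2^++(\operatorname{dist}(x,E)-1/j)^+\ \ (j\ge1),\qquad g(x)=x_2+x_1^2,\qquad f(x)=x_1.$$
The equality system is metrically subregular, with solution set $E$. It is its own tail, with $W=\{0\}\times\mathbb R$, and it satisfies (11). The direction $\bar d=(0,-1)$ belongs to $T(E,0)$, and $g^\circ(\bar d)<0$. The origin minimizes $f$ on $\Omega=\{0\}\times(-\infty,0]$, but $\Gamma=W$, so the KKT rule fails. Only the inclusion in (a) is missing.

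Finally, we turn to the Abadie qualification of [13]. It uses the cone
$$L(\Omega,x_0)=\{d:\ g_i^\circ(d)\le0\ (i\in I(x_0)),\ \ h_j^\circ(d)=0\ (j\in J)\}.$$

**Theorem 3.4** *If $x_0\in LW(P)$ and $L(\Omega,x_0)\subset T(\Omega,x_0)$, then $0\in D_f+\operatorname{cl}\Gamma$. In particular, the KKT rule holds if $\Gamma$ is closed.*

***Proof.*** Suppose that the closed set $D_f+\operatorname{cl}\Gamma$ has distance $3\delta>0$ from the origin. Let $K$ be the closure of the multiplier cone of the inequalities, so that
$$K^-=\{d:g_i^\circ(d)\le0\text{ for all }i\in I(x_0)\}.$$

Fix a finite set $J'\subset J$ and $\lambda>0$, and put $p_j(x)=h_j^\circ(x-x_0)$ for $j\in J'$. These functions are convex, with $\partial p_j=\partial h_j$. Hence $K+Q_\lambda(p)\subset\operatorname{cl}\Gamma$, where $p=(p_j)_{j\in J'}$, and $p=0$ if $J'=\emptyset$.

Apply Lemma 2.2 to $D_f$, $K$ and $p$, with $x=x_0$. By positive homogeneity, $(z(\eta)-x_0)/\eta$ belongs to
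$$N(J',\lambda)=\Big\{d\in K^-\cap\mathbb B:\ \sigma_{D_f}(d)+\lambda\max_{j\in J'}|h_j^\circ(d)|\le-\delta\Big\}.$$
These nonempty compact sets decrease as $J'$ and $\lambda$ increase, so they have a common point $d$. Letting $\lambda\to\infty$ shows that $h_j^\circ(d)=0$ for every $j$. Thus $d\in L(\Omega,x_0)\subset T(\Omega,x_0)$ and $\sigma_{D_f}(d)\le-\delta$, contrary to (6). □

**Remark 3.3** The separation argument of [13] gives $0\in D_f+\operatorname{cl}\operatorname{co}\Gamma$ for regular objectives. Theorem 3.4 removes both the regularity and the convex hull. The closure cannot be removed under the assumptions of [13, Theorem 3.2], as the last example shows.

**Example 3.5** In $\mathbb R^2$, minimize $f(x)=x_2$ subject to $h(x)=\|x\|+x_1=0$. The origin is a solution, and
$$L(\Omega,0)=T(\Omega,0)=(-\infty,0]\times\{0\}.$$
Here $\partial h=(1,0)+\mathbb B$. The set $\partial h\cup\partial(-h)$ is compact, and the convex cone it generates is $\mathbb R^2$. So the closedness assumption of [13] holds, whether it is applied to this set or to its cone. However, $\Gamma=\{v:v_1\ne0\}\cup\{0\}$. Therefore $-\nabla f(0)=(0,-1)$ belongs to $\operatorname{cl}\Gamma$ but not to $\Gamma$.

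## LIST OF ABBREVIATIONS

ACQ: Abadie constraint qualification

KKT: Karush-Kuhn-Tucker

MFCQ: Mangasarian-Fromovitz constraint qualification

PLV: Pshenichnyi-Levin-Valadier
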